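# Free convolution from a Hamiltonian: Replica wormhole spectra for typical brane states in SYK and local spin models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar replica wormholes of the Penington–Shenker–Stanford–Yang model sum to a free multiplicative convolution. We prove this formula in microscopic quantum systems, without a path integral or any hypothesis on energy eigenvectors. The branes are Kourkoulou–Maldacena states whose boundary conditions are drawn independently by the Born rule. In the quartic SYK model at any fixed inverse temperature $\beta>0$, the formula gives the distribution of the modular energy of the radiation with vanishing Wasserstein error, uniformly over all bulk entanglement spectra. In particular, it gives the entropy up to an additive $o(1)$. This holds in the canonical ensemble and in thermally typical microcanonical windows of fixed width. The microcanonical statement also holds for every spin Hamiltonian of bounded locality, degree and strength with an extensive off-diagonal part, integrable or not.

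## 1 Introduction

Replica wormholes reproduce the Page curve [1, 2, 3]. In the model of Penington, Shenker, Stanford and Yang (PSSY) they determine much more, because all the planar geometries can be summed. Wang [4] identified this sum, for an arbitrary bulk entanglement spectrum, as a free multiplicative convolution. The formula remains meaningful where the island formula fails at leading order [5].

The known quantum mechanical realizations of this formula have Gaussian or Haar random microstates [2, 4, 6], so freeness is built into them. As [4] points out, the formula might therefore be peculiar to the toy model. We test it on the brane states of actual many-body Hamiltonians.

### 1.1 Problem: Brane states of a given Hamiltonian

Consider $n$ qubits with Hilbert space dimension $D=2^n$. Let $\tau_j$ be the Pauli $Z$ operators, with joint eigenbasis $|z\rangle$, $z\in\{\pm1\}^n$. We study two kinds of Hamiltonians as $n\to\infty$.

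**The SYK model.** Take $N=2n$ Majorana operators with $\{\gamma_j,\gamma_l\}=2\delta_{jl}$ and $\tau_j=i\gamma_{2j-1}\gamma_{2j}$. For $I=\{i_1<\dots<i_r\}$, put $\gamma_I=i^{r(r-1)/2}\gamma_{i_1}\cdots\gamma_{i_r}$. Then
$$H=\sum_{|I|=4}J_I\gamma_I ,$$
where the $J_I$ are independent centered Gaussians of variance $N^{-3}$.

**Local spin models.** Here $H=\sum_\sigma J_\sigma\sigma$ is a deterministic real combination of distinct non-identity Pauli strings. For a constant $\kappa$ independent of $n$, each term acts on at most $\kappa$ qubits, each qubit belongs to at most $\kappa$ terms, $|J_\sigma|\le\kappa$, and
$$\sum_{\sigma\text{ not diagonal in }z}J_\sigma^2\ge n/\kappa .\tag{1.1}$$
Examples are the Heisenberg and transverse-field Ising models in any dimension.

The coarse-grained state $B$ of the black hole is either canonical or microcanonical:
$$\rho=\frac{e^{-\beta H}}Z,\qquad\text{or}\qquad B_E=\frac{\Pi_E}{\operatorname{Tr}\Pi_E},\quad \Pi_E=\mathbf 1(E\le H\le E+\Delta).$$
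The brane state with boundary condition $z$ is
$$\psi_z=\frac{B^{1/2}|z\rangle}{\sqrt{\langle z|B|z\rangle}} .$$
In the SYK model with $B=\rho$, these are the states that Kourkoulou and Maldacena (KM) related to end-of-the-world branes [7]. In spin models they are White's minimally entangled typical thermal states [8].

Draw $z_1,\dots,z_k$ independently with probabilities $\langle z|B|z\rangle$. For a bulk spectrum $\lambda_1,\dots,\lambda_k>0$ of sum one, form
$$|\Psi\rangle=\sum_{i=1}^k\sqrt{\lambda_i}\;\psi_{z_i}\otimes|i\rangle .$$
Let $\tilde R$ be its reduced state on the second factor, the radiation. Its nonzero eigenvalues $r_a$ define the distribution of the modular energy,
$$\mathcal P=\sum_a r_a\,\delta_{-\log r_a},$$
whose mean is $S(\tilde R)$.

Gravity predicts that the eigenvalue distribution of $k\tilde R$ is [4]
$$\nu_*=\nu_R\boxtimes\mu_B .\tag{1.2}$$
Here $\nu_R=k^{-1}\sum_i\delta_{k\lambda_i}$, and $\mu_B$ is the free compound Poisson law whose $m$-th free cumulant is $k^{m-1}\operatorname{Tr}B^m$. Let $\mathcal P_*$ be the law of $-\log(x/k)$ under $x\,\nu_*(dx)$, and let $S_*$ be its mean. We measure the error of the prediction by
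$$\operatorname{Err}(B)=\sup_{k,\lambda}\ \mathbb E_{z_1,\dots,z_k}\,W_1(\mathcal P,\mathcal P_*),$$
where $W_1$ is the Wasserstein distance. Note that $|S(\tilde R)-S_*|\le W_1(\mathcal P,\mathcal P_*)$. Nothing is divided by $n$, although the entropies can be of order $n$.

### 1.2 Solution: Freeness from slow scrambling

**Theorem 1 (Microcanonical ensemble).** *Let $H$ be the quartic SYK model or a local spin model as above. Fix $\beta,\Delta>0$, and draw $E$ with density proportional to $e^{-\beta E}\operatorname{Tr}\Pi_E$. Then $\operatorname{Err}(B_E)\to0$ in probability.*

**Theorem 2 (Canonical ensemble).** *Let $H$ be the quartic SYK model and fix $\beta>0$. Then $\operatorname{Err}(\rho)\to0$ in probability over the couplings.*

For a flat bulk spectrum and $d=\operatorname{Tr}\Pi_E$, Theorem 1 gives Page's formula, including its constant term:
$$S(\tilde R)=\log\min(k,d)-\frac{\min(k,d)}{2\max(k,d)}+o(1).\tag{1.3}$$
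The error tends to zero in probability, uniformly in $k$.

The difficulty is that brane states are far from Gaussian vectors. Each is specified by only $n$ bits, and simple observables are correlated with those bits [7]. Our proof uses this memory. We construct an intensive observable that is small on $\psi_z$, and show that the observables for distant labels cannot both be small. If the scrambling time diverges, they asymptotically commute. This limits the number of brane states that any vector can overlap, which suppresses the first nonplanar correction.

The canonical ensemble needs a second ingredient: almost all branes must have the same energy distribution. We derive this in the SYK model from a number–phase uncertainty relation for the rotation that mixes two replicas.

Section 2 reduces (1.2) to these two properties. Section 3 proves them.

**Notations**

Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, $|X|^2=X^*X$, and $X(t)=e^{iHt}Xe^{-iHt}$. The constants $c,C>0$ may depend on $\beta,\Delta,\kappa$ and on their subscripts, but not on $n$.

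**Related works**

Replica wormholes in SYK have been studied through large $N$ saddle points [2, 9, 10], and in general chaotic systems through an equilibration hypothesis [11]. For flat spectra, the leading-order Page curve is essentially random coding [12]. To our knowledge, the planar spectrum itself has not previously been proved for SYK or for general local Hamiltonians.

Standard universality theorems for sample covariance matrices assume that all bounded quadratic forms concentrate [13, 14]. The memory of brane states conflicts with that assumption, and we also need uniformity in both spectra. We therefore prove the criterion that we use. Its proof follows the idea of tracking a resolvent along a characteristic [15].

The asymptotic commutativity of intensive observables is classical [16]. Bounds on sums of squared Majorana expectations are due to Hastings and O'Donnell [17] and Anschuetz, Chen, Kiani and King [18]. Our bound on $\sum_lO_l^2$ is of the kind used in [17]. The concentration and the extensive lower bound for $\log Z$ are known from [18], and we include short proofs. The two-replica generator appears in [19]. Our operator growth estimate adapts the counting of nested commutators [20, 21] to finite temperature.

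## 2 From overlaps to free convolution

In this section $\psi$ is any random unit vector in a finite-dimensional space, $\psi'$ is an independent copy, and $B=\mathbb E\,\psi\psi^*$. The state $\tilde R$ has the same nonzero eigenvalues as $\sum_i\lambda_i\psi_i\psi_i^*$. Put $T_v=(1+vB)^{-1}$.

### 2.1 The convolution formula as a determinant

For $s>0$, define
$$L(s)=\log\det(1+s\tilde R),\qquad L_*(s)=k\int\log(1+sx/k)\,\nu_*(dx).$$
Write $x_i=s\lambda_i$. On the negative real axis, the fixed-point equations for (1.2) in [4, Section 3.2] become
$$v=\sum_ix_iy_i,\qquad y_i=\frac1{1+x_i\bar g},\qquad \bar g=\operatorname{Tr}BT_v,\qquad sL_*'(s)=v\bar g .\tag{2.1}$$
The first three equations have a unique solution $v>0$, since $v\bar g$ increases with $v$. With $\ell(y)=y-1-\log y$, we obtain
$$L_*(s)=\log\det(1+vB)+\sum_i\ell(y_i).\tag{2.2}$$
Indeed, with $v=\sum_i x_iy_i$, the right side is stationary in each $y_i$. Its derivative in $s$ is therefore $v\bar g/s$, and it vanishes at $s=0$.

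### 2.2 A criterion involving two states

Define
$$V=\sup_{v\ge0}\mathbb E\big|\langle\psi|T_v|\psi\rangle-\operatorname{Tr}BT_v\big|,\qquad 
\Gamma=\sup_{v\ge0}v\,\mathbb E|\langle\psi|T_v|\psi'\rangle|^4 .$$
The quantity $\Gamma$ is a dressed version of the crossing contraction of four replicas. Taking $v=1/\|B\|$ and using $\mathbb E|\langle\psi|T_v|\psi'\rangle|^2=\operatorname{Tr}(BT_v)^2$ gives
$$\|B\|^3\le16\,\Gamma .\tag{2.3}$$

**Proposition 3.** *Along any sequence of ensembles with $V\to0$ and $\Gamma\to0$, we have $\sup_{k,\lambda}\mathbb E\,W_1(\mathcal P,\mathcal P_*)\to0$.*

*Proof.* We first show that $\mathbb E\int_0^\infty|L-L_*|\,ds/s^2\to0$. Uniformity in $\lambda$ comes from the identity
$$\int_0^\infty\sum_iF(s\lambda_i)\frac{ds}{s^2}=\int_0^\infty F(x)\frac{dx}{x^2}.\tag{2.4}$$

*Step 1: Fluctuations.* Let $G_i=(1+\sum_{j\ne i}x_j\psi_j\psi_j^*)^{-1}$ and
$$\delta_i=\log(1+x_i)-\log\big(1+x_i\langle\psi_i|G_i|\psi_i\rangle\big).$$
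Then $0\le\delta_i\le\log(1+s)$. Since $\operatorname{Tr}(1-G_i)\le s$, we also have $\mathbb E\delta_i\le x_i\min(1,s\|B\|)$. The Efron–Stein inequality gives
$$\operatorname{Var}L(s)\le\sum_i\mathbb E\delta_i^2\le s\log(1+s)\sqrt{s\|B\|}.$$
Hence $\mathbb E\int|L-\mathbb EL|\,ds/s^2\le C\|B\|^{1/4}$, which vanishes by (2.3).

*Step 2: Poissonization.* Replace each $\psi_i\psi_i^*$ by a sum of a Poisson number $\mathsf n_i$ of independent copies, with $\mathbb E\mathsf n_i=1$. Call the resulting expected log-determinant $\bar L(s)$.

Make the replacement one index at a time, conditionally on the rest. Let $d_j$ be the expected increase of the log-determinant when a copy is added to $j$ existing copies. Those $j$ copies decrease the inverse matrix by a positive matrix of trace at most $jx_i$. Thus
$$0\le d_0-d_j\le\min\{\log(1+x_i),\,jx_i^2\|B\|\}.$$
The replacement changes the expectation by $\mathbb E\sum_{j<\mathsf n_i}(d_0-d_j)$. By (2.4),
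$$\int|\mathbb EL-\bar L|\frac{ds}{s^2}\le\int\min\{\log(1+x),x^2\|B\|\}\frac{dx}{x^2}\longrightarrow0 .$$

*Step 3: Interpolation.* Fix $s$. For each $i$, let independent terms $x_i\psi'\psi'^*$ arrive at unit rate during $\theta\in[0,1]$. Let $X_\theta$ be the sum of the terms that have arrived, and put
$$G_\theta=\big(1+(1-\theta)vB+X_\theta\big)^{-1},\qquad g_\theta(\psi)=\langle\psi|G_\theta|\psi\rangle .$$
The derivative of $\mathbb E\log\det G_\theta^{-1}$ is $\sum_i\mathbb E[\log(1+x_ig_\theta)-x_iy_ig_\theta]$, with $\psi$ independent of the process. Integrating and using (2.2) gives
$$L_*-\bar L=\sum_i\int_0^1\mathbb E\,\ell\Big(\frac{1+x_ig_\theta(\psi)}{1+x_i\bar g}\Big)\,d\theta\ \ge0 .\tag{2.5}$$
We shall use
$$G_\theta\le\frac{T_v}{1-\theta},\qquad vG_\theta BG_\theta\le\frac{G_\theta}{1-\theta}.\tag{2.6}$$

Put $\zeta(\theta)=\mathbb E|g_\theta(\psi)-\bar g|\le1$. Since $\ell(t)\le(t-1)\log t$, the $i$-th integrand in (2.5) is at most $x_i\zeta(\theta)\log(1+x_i)$. It is also at most
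$$x_iy_i\,\mathbb Eg_\theta-\log y_i\le\min\{x_i,(1-\theta)^{-1}\}+\log(1+x_i).$$
The last expression has integral at most $3\log(1+x_i)$. Therefore
$$L_*-\bar L\le\sum_i\min\Big\{3,\;x_i\int_0^1\zeta\Big\}\log(1+x_i).\tag{2.7}$$

*Step 4: Stability.* Write $g'=g_\theta(\psi')$, and $u(g)=\sum_ix_i/(1+x_ig)$, so that $u(\bar g)=v$. Between arrivals, $g_\theta(\psi)$ grows at rate $v\,\mathbb E_{\psi'}|\langle\psi|G_\theta|\psi'\rangle|^2$. When $x_i\psi'\psi'^*$ arrives, it drops by $x_i|\langle\psi|G_\theta|\psi'\rangle|^2/(1+x_ig')$. Thus it is a martingale plus the integral of the drift
$$\mathbb E_{\psi'}\big[|\langle\psi|G_\theta|\psi'\rangle|^2\,(v-u(g'))\big].$$
By (2.6), $\mathbb E_\psi|\langle\psi|G_\theta|\psi'\rangle|^2\le g'/((1-\theta)v)$. Moreover, $g'|v-u(g')|\le v|g'-\bar g|$. The drift therefore has mean absolute value at most $\zeta/(1-\theta)$.

Split the martingale according to whether the arriving point has $g'<\bar g/2$. This event has probability at most $2\zeta/\bar g$, and on it $g'u(g')\le\bar gv$. The corresponding martingale has mean absolute value at most $4\int_0^\theta\zeta(t)\,dt/(1-t)$.

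For the other arrivals, $\sum_ix_i^2/(1+x_ig')^2\le4v/\bar g$. With $K=\mathbb E(\psi\psi^*)^{\otimes2}$, the quantity
$$\mathbb E_{\psi,\psi'}|\langle\psi|G|\psi'\rangle|^4=\operatorname{Tr}KG^{\otimes2}KG^{\otimes2}$$
is monotone in $G\ge0$. By (2.6), the second martingale has variance at most $4\Gamma/(\bar g(1-\theta)^4)$. Altogether,
$$\zeta(\theta)\le V+\frac{2\sqrt{\Gamma/\bar g}}{(1-\theta)^2}+5\int_0^\theta\frac{\zeta(t)}{1-t}\,dt .$$
If $\bar g\ge\Gamma^{1/3}$, apply Grönwall's inequality. Otherwise use $\zeta\le2\bar g/(1-\theta)$, which follows from (2.6). In both cases
$$\zeta(\theta)\le\min\{1,\;2(1-\theta)^{-7}(V+\Gamma^{1/3})\}.$$
This bound is independent of $s$ and $\lambda$. Hence (2.4) and (2.7) give $\int(L_*-\bar L)\,ds/s^2\to0$.

*Step 5: Deconvolution.* Let $\eta$ be the probability density with tail $\int_t^\infty\eta=e^{-t}\log(1+e^t)$. Then $e^{-t}L(e^t)$ is the tail of $\mathcal P*\eta$, and similarly for $L_*$. Consequently
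$$W_1(\mathcal P*\eta,\mathcal P_**\eta)=\int|L-L_*|\frac{ds}{s^2}.$$
The characteristic function of $\eta$ is $\pi\omega/((1-i\omega)\sinh\pi\omega)$, which is smooth and nowhere zero.

Given $\epsilon>0$, choose a probability density with first absolute moment at most $\epsilon$ and smooth, compactly supported Fourier transform. It equals $\eta*f_\epsilon$ for a Schwartz function $f_\epsilon$. Since $W_1$ is the $L^1$ distance between distribution functions,
$$W_1(\mathcal P,\mathcal P_*)\le2\epsilon+\|f_\epsilon\|_{L^1}\,W_1(\mathcal P*\eta,\mathcal P_**\eta).$$
The proposition follows. ∎

## 3 Results

From now on, $p(z)=\langle z|\rho|z\rangle$ and $\psi_z$ refer to the canonical ensemble. We write $\psi_{z,E}$ for the microcanonical brane states.

Let $f$ be the multiple of $e^{\beta x/2}\mathbf 1_{[0,\Delta]}(x)$ with unit $L^2$ norm. Then $f(H-E)\rho^{1/2}$ is proportional to $e^{-\beta E/2}\Pi_E$. The joint law of the window and the boundary condition in Theorem 1 is therefore
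$$\pi(z,dE)=\|f(H-E)\rho^{1/2}|z\rangle\|^2\,dE .\tag{3.1}$$
Its $z$-marginal is $p$.

We isolate three properties of a sequence of Hamiltonians. The expectations are over $H$ if it is random.

- **(H1)** $\ \frac1n\sum_j\mathbb E\|[H,\tau_j]\rho^{1/2}\|_2^2\le C$.
- **(H2)** $\ \frac1{n^2}\sum_{j,l}\mathbb E\|\rho^{1/4}[\tau_j(t),\tau_l]\rho^{1/4}\|_2^2\to0$ for every fixed $t$.
- **(H3)** $\ \mathbb E\,\pi\{(z,E):\langle z|\Pi_E|z\rangle>e^{-cn}\}\to0$ for some $c>0$.

The first says that a spin operator carries bounded energy. The second says that the scrambling time diverges. The third says that the boundary states have exponentially small weight in the thermal window.

### 3.1 Brane states remember their boundary conditions

**Lemma 4.** *Assume (H1) and (H2), and let $0<\epsilon,r<1/2$. There are a constant $M$ and a set $\mathcal G$ of pairs $(z,E)$, with $\limsup\mathbb E\,\pi(\mathcal G^c)\le\epsilon$, such that the following holds. For every $E$ and every vector $\xi$ of norm at most one, the set*
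$$\{z:(z,E)\in\mathcal G,\ |\langle\xi|\psi_{z,E}\rangle|>\epsilon\}$$
*is covered by $M$ Hamming balls of radius $rn$. The same holds for the states $\psi_z$ and the law $p$.*

*Proof. Step 1: An approximate parent Hamiltonian.* Take a smooth cutoff $0\le\varphi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. In the energy basis, define
$$(W_j)_{ab}=e^{-\beta(E_a-E_b)/2}\,\varphi\Big(\frac{E_a-E_b}\Omega\Big)(\tau_j)_{ab}.$$
This is the integral of $\tau_j(t)$ against a Schwartz function of $t$. Hence $\|W_j\|$ and $\|[H,W_j]\|$ are at most $C_\Omega$. By construction,
$$\|W_j\rho^{1/2}-\rho^{1/2}\tau_j\|_2\le\Omega^{-1}\|[H,\tau_j]\rho^{1/2}\|_2 .$$
Put
$$\mathcal D_z=\frac1n\sum_j|W_j-z_j|^2 .$$
Since $\tau_j|z\rangle=z_j|z\rangle$, (H1) gives
$$\mathbb E\sum_zp(z)\langle\psi_z|\mathcal D_z|\psi_z\rangle\le C/\Omega^2 .\tag{3.2}$$
Call $z,z'$ *distant* if they differ in at least $rn$ places. For such labels, the parallelogram law gives
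$$\mathcal D_z+\mathcal D_{z'}\ge2r .\tag{3.3}$$

*Step 2: Asymptotic commutativity.* Consider uniformly bounded families of operators, indexed by $n$, by $H$, and by distant pairs $z,z'$. Call a family $X$ *negligible* if, for every $\delta>0$, there are positive operators $\mathcal N$, independent of $z,z'$, with
$$|X|^2\le\mathcal N,\qquad\limsup\mathbb E\operatorname{Tr}\rho\,\mathcal N\le\delta .$$
Negligible families are closed under sums, uniform limits and left multiplication by bounded families. Also, $\operatorname{Tr}\rho\,\mathcal N$ is the average value of $\mathcal N$ in each of the ensembles $\psi_z$, $e^{iHt}\psi_z$ and $\psi_{z,E}$.

Let $\mathfrak A$ be the unital $C^*$-algebra generated by all the families $\mathcal D_z(t)$ and $\mathcal D_{z'}(t)$. We claim that every element of its commutator ideal is negligible.

It suffices to treat a commutator of two generators, multiplied on the right by a fixed product of generators. Expand it in sites. We obtain finitely many site averages of terms
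$$\pm Y_0[A_j,A'_l]\,Y .$$
Here $A_j$ and $A'_l$ are time translates of $W_j,W_l$ or of their adjoints, and $Y_0,Y$ are products of boundedly many such operators. The labels enter only through the signs. By convexity, we can take $\mathcal N$ to be a constant times the sum of the site averages of $|[A_j,A'_l]Y|^2$.

The frequency cutoff makes $\rho^{-1/2}Y\rho^{1/2}$ uniformly bounded. It also ensures that $[A_j,A_l']$ changes the energy by at most $4\Omega$. Thus $\|[A_j,A'_l]Y\rho^{1/2}\|_2$ is at most a constant times $\|\rho^{1/4}[A_j,A'_l]\rho^{1/4}\|_2$. The mean square of the latter tends to zero by (H2) and dominated convergence. This proves the claim.

Now put $P_z=(1-2\mathcal D_z/r)_+$. The inequality (3.3) persists in the commutative quotient of $\mathfrak A$, so $P_{z'}(t)P_z(t)$ vanishes there. Therefore
$$P_{z'}(t)P_z(t)X\ \text{ is negligible for every }X\in\mathfrak A.\tag{3.4}$$

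*Step 3: A test for the label.* A microcanonical brane state is a superposition of time translates of a canonical one. We therefore test at several times. Take a grid $t_1,\dots,t_K$ in $[-t_0,t_0]$ containing zero, and put
$$Q_z=(1-P_z(t_1))\cdots(1-P_z(t_K)).$$
For $|t|\le t_0$, let $t_a$ be the nearest grid point. Up to a negligible family, the $a$-th factor can be moved to the right end. Since $(1-P_z)^2\le2\mathcal D_z/r$, (3.2) gives
$$\limsup\mathbb E\sum_zp(z)\|Q_ze^{iHt}\psi_z\|^2\le\frac4r\Big(\frac C{\Omega^2}+C_\Omega|t-t_a|\Big).$$
By (3.1) and Plancherel's theorem,
$$\int\|Q_z\psi_{z,E}\|^2\,d\pi=\int|\hat f(t)|^2\sum_zp(z)\|Q_ze^{iHt}\psi_z\|^2\,dt ,$$
where $|\hat f|^2$ is a probability density. Choose $t_0$ and $\Omega$ large, and then choose the grid fine. The limit superior of the expectation of this integral becomes as small as we wish.

*Step 4: Counting.* Fix $E$ and telescope:
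$$\psi_{z,E}=Q_z\psi_{z,E}+\sum_{a=1}^Ku_a(z),\qquad u_a(z)=P_z(t_a)\prod_{b>a}(1-P_z(t_b))\,\psi_{z,E}.$$
Let $\mathcal G$ consist of the pairs for which
$$\|Q_z\psi_{z,E}\|\le\frac\epsilon2,\qquad\|P_{z'}(t_a)u_a(z)\|\le\frac{\epsilon^2}{8K^2}$$
for all $a$ and all $z'$ distant from $z$. Step 3, (3.4) and Markov's inequality give the required bound on $\pi(\mathcal G^c)$. No union bound over $z'$ is needed, because $\mathcal N$ does not depend on the labels.

Take pairwise distant labels in the set to be covered. Each has $|\langle\xi|u_a(z)\rangle|>\epsilon/2K$ for some $a$. Suppose that $m$ of them share the same $a$. Their vectors $u_a(z)$ have norm at most one and mutual overlaps at most $\epsilon^2/8K^2$. Bounding the norm of their Gram matrix gives
$$\frac{m\epsilon^2}{4K^2}\le1+\frac{m\epsilon^2}{8K^2}.$$
There are thus at most $M=8K^3/\epsilon^2$ pairwise distant labels. A maximal such family supplies the centers of the balls.

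For the canonical states, use Step 3 at $t=0$ and repeat Step 4. ∎

### 3.2 The microcanonical ensemble

**Proposition 5.** *If (H1)–(H3) hold, then $\operatorname{Err}(B_E)\to0$ in probability.*

*Proof.* On the window, $T_v$ is a scalar, so $V=0$. With $d=\operatorname{Tr}\Pi_E$,
$$\Gamma\le d\,\mathbb E_{z,z'}|\langle\psi_{z,E}|\psi_{z',E}\rangle|^4=\sum_{z,z'}q(z,z')\,|\langle\psi_{z,E}|\psi_{z',E}\rangle|^2 ,$$
where $q(z,z')=|\langle z|\Pi_E|z'\rangle|^2/d$. Both marginals of $q$ equal $\pi(\,\cdot\,|E)$. Cauchy–Schwarz gives $q(z'|z)\le\langle z'|\Pi_E|z'\rangle$.

Choose $r$ so that a Hamming ball of radius $rn$ has at most $e^{cn/2}$ points, with $c$ from (H3). Split the sum into three parts.

- Pairs with overlap at most $\epsilon$ contribute at most $\epsilon^2$.
- Pairs for which $(z',E)$ lies outside $\mathcal G$, or in the exceptional set of (H3), contribute at most $\epsilon+o(1)$ on average.
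- For each $z$, Lemma 4 leaves at most $Me^{cn/2}$ other labels $z'$. Each has conditional probability at most $e^{-cn}$.

Hence $\Gamma\to0$ in mean, and Proposition 3 applies. ∎

### 3.3 Local spin models

Property (H1) is immediate. By the Lieb–Robinson bound [22], $\|[\tau_j(t),\tau_l]\|$ tends to zero at fixed $t$ as the distance from $j$ to $l$ in the interaction graph grows, uniformly in $n$. The graph has bounded degree, so (H2) follows.

For (H3), put $E_z=\langle z|H|z\rangle$ and $Z_{\rm cl}=\sum_ze^{-\beta E_z}$. We first show that
$$Z\ge e^{cn}Z_{\rm cl}.\tag{3.5}$$
By (1.1), at least $cn$ off-diagonal strings have $|J_\sigma|\ge c$. To each, associate the block of qubits covered by the terms that meet it. Greedily select a linear number of these blocks, so that they are disjoint and no term meets two of them.

In the classical Gibbs state $e^{-\beta E_z}/Z_{\rm cl}$, condition on the spins outside the blocks. The blocks become independent, with diagonal states $\varrho_X\ge c$. Replace each by
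$$\varrho_X-\theta\operatorname{sgn}(J_\sigma)\,2^{-|X|}\sigma$$
for a small $\theta>0$. The entropy falls by at most $C\theta^2$ per block, because the perturbation is off-diagonal. A term of $H$ changes its expectation only if its restriction to $X$ is $\sigma$. Such a term meets $\sigma$, so it lies in $X$ and equals $\sigma$. The energy therefore falls by $\theta|J_\sigma|$ per block. The Gibbs variational principle gives (3.5).

Since $\int\langle z|\Pi_E|z\rangle\,dE=\Delta$, for small $a>0$ we obtain
$$\pi\{E\ge E_z-an\}\le Ce^{\beta an}Z_{\rm cl}/Z\longrightarrow0 .$$
On the complement we use Anshu's concentration theorem [23]. For a Hamiltonian with $\Theta(n)$ bounded local terms, each meeting boundedly many others, it bounds the probability of an energy deviation of at least $x\ge C\sqrt n$ in a product state by $Ce^{-cx^2/n}$. Thus $E<E_z-an$ implies $\langle z|\Pi_E|z\rangle\le e^{-cn}$ for large $n$.

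This proves (H3), and hence Theorem 1 for local spin models. ∎

### 3.4 Two replicas of the SYK model

We collect the estimates needed for both ensembles. An operator is *even* if it commutes with the parity $\gamma_{[N]}$.

#### 3.4.1 The replica rotation

Put $\gamma_j^L=\gamma_j\otimes1$, $\gamma_j^R=\gamma_{[N]}\otimes\gamma_j$ and $\Lambda=i\sum_j\gamma^L_j\gamma^R_j$. For an even Hermitian $X$, define
$$w_m(X)=\sum_{|I|=2m}(\operatorname{Tr}X\gamma_I)^2 .$$
Expanding $e^{i\theta\Lambda}=\prod_j(\cos\theta-\sin\theta\,\gamma_j^L\gamma_j^R)$ gives
$$\chi_X(\theta):=\operatorname{Tr}(X\otimes X)e^{i\theta\Lambda}=\sum_{m=0}^nw_m(X)\cos^{N-2m}\theta\,\sin^{2m}\theta .\tag{3.6}$$
This is a nonnegative quadratic form in $X$, bounded by $\|X\|_1^2$. Equivalently,
$$\sum_mw_m(X)\,x^m\le(1+x)^n\|X\|_1^2\qquad(x\ge0).\tag{3.7}$$
The same inequality holds with $w_{n-m}$ in place of $w_m$.

Taking $x=1/N$ shows that every even state $\varrho$ has $w_m(\varrho)\le2N^m$. Let $\mathsf C^{(r)}$ be the matrix with entries $\operatorname{Tr}\varrho\gamma_I\gamma_{I'}$, where $|I|=|I'|=r$. Grouping pairs by their symmetric difference gives
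$$\|\mathsf C^{(N-r)}\|_2^2=\|\mathsf C^{(r)}\|_2^2=\sum_{m\le r}w_m(\varrho)\binom{2m}m\binom{N-2m}{r-m}\le C_rN^r .\tag{3.8}$$

Signed permutations of the Majoranas are implemented by unitaries and preserve the law of $H$. Let $X$ be a function of $H$ whose coefficients are invariant under them. Then $\mathbb E(\operatorname{Tr}X\gamma_I)^2$ depends only on $|I|$. Expand $D|z\rangle\langle z|=\prod_j(1+z_j\tau_j)$ and use the beta integral:
$$D\,\mathbb E\sum_z\langle z|X|z\rangle^2=\sum_m\frac{\binom nm}{\binom N{2m}}\mathbb Ew_m(X)=\frac{\mathbb E\int_0^{\pi/2}\chi_X}{\int_0^{\pi/2}\cos^N\theta\,d\theta}\le C\sqrt N\,\mathbb E\int_0^{\pi/2}\chi_X .\tag{3.9}$$

#### 3.4.2 Dependence on the couplings

For a deterministic $\mu\ge0$, put $f_\mu(E)=(e^{\beta E}+\mu)^{-1}$. We claim that, uniformly in $\mu$,
$$\sum_{|I|\in\{2m,\,N-2m\}}\operatorname{Var}\big(\operatorname{Tr}\gamma_If_\mu(H)\big)\le C_mN^{m-1}\,\mathbb EZ^2 .\tag{3.10}$$
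In the energy basis,
$$\frac{\partial}{\partial J_{I'}}\operatorname{Tr}\gamma_If_\mu(H)=\sum_{a,b}(\gamma_I)_{ba}\frac{f_\mu(E_a)-f_\mu(E_b)}{E_a-E_b}(\gamma_{I'})_{ab},$$
with a derivative at coincident energies. The divided difference has modulus at most $\beta Z(\rho_a+\rho_b)$, where $\rho_a$ are the eigenvalues of $\rho$.

Let $A_r$ have columns $(\sqrt{\rho_a+\rho_b}\,(\gamma_I)_{ab})_{a,b}$, for $|I|=r$. The Jacobian above is $\beta ZA_r^*UA_4$ with $\|U\|\le1$. Also, $A_r^*A_r$ is the sum of $\mathsf C^{(r)}$ and its transpose, evaluated in $\rho$. For $r=2m$ or $N-2m$, Hölder's inequality and (3.8) give
$$\|A_r^*UA_4\|_2^2\le\|A_r\|_4^2\|A_4\|_4^2\le C_mN^{m+2}.$$
The Gaussian Poincaré inequality supplies a factor $N^{-3}$ and proves (3.10).

Taking $m=\mu=0$ shows that $Z/\mathbb EZ\to1$ in $L^2$. For $I\ne\emptyset$, the means in (3.10) vanish, as one sees by reversing the sign of a Majorana in $I$.

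#### 3.4.3 The thermal energy is extensive

Put $\varsigma=N^{-3}\binom N4\sim N/24$. Gaussian integration by parts gives
$$\partial_\beta\mathbb EZ=\frac\beta{N^3}\sum_I\int_0^1\mathbb E\sum_{a,b}|(\gamma_I)_{ab}|^2e^{-\beta E_a}e^{-u\beta(E_b-E_a)}\,du .$$
The average of $\gamma_IH\gamma_I$ over $|I|=4$ is $(1-2\alpha)H$, where $0\le\alpha\le16/N$. Using $e^{-x}\ge1-x$, we get
$$\partial_\beta\mathbb EZ\ge\beta\varsigma\,(\mathbb EZ-\alpha\beta\,\partial_\beta\mathbb EZ).$$
Thus $\partial_\beta\log\mathbb EZ\ge\beta\varsigma/(1+\beta^2)$. It follows that $\mathbb EZ\ge De^{2\beta c_0N}$ for some $c_0>0$ and all large $N$.

In the other direction, Wick's theorem gives $\mathbb E\operatorname{Tr}e^{-\theta H}\le De^{\theta^2N/48}$. With $\Pi_-=\mathbf 1(H\le-c_0N)$, this implies $\mathbb E\operatorname{Tr}\Pi_-\le De^{-12c_0^2N}$. Put $c_1=c_0^2$.

Extend $J$ antisymmetrically, and let $\mathbf J$ be the matrix $J_{ijkl}$ indexed by pairs $i<j$ and $k<l$. The following event $\mathcal E$ has probability tending to one:
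$$Z\ge\tfrac12\mathbb EZ,\qquad\operatorname{Tr}\Pi_-\le De^{-2c_1N},\qquad\|\mathbf J\|\le CN^{-1/2}.\tag{3.11}$$
For the last condition, each $\langle a,\mathbf Jb\rangle$ with real unit vectors $a,b$ is Gaussian of variance at most $6N^{-3}$. A union bound over nets of size $e^{O(N^2)}$ suffices.

The event $\mathcal E$ is invariant under signed permutations, and on it
$$\operatorname{Tr}\rho\,\mathbf 1(H>-c_0N-\Delta)\le Ce^{-\beta c_0N}.\tag{3.12}$$
Finally, (3.9) with $X=\rho$ and Markov's inequality show that, with probability tending to one,
$$\sum_zp(z)^2\le N/D .\tag{3.13}$$

### 3.5 Overlaps in the SYK model

In this subsection we weight the law of the couplings by $Z/\mathbb EZ$, and write $\mathbb E'$ for the new expectation. The two laws differ by $o(1)$ in total variation. Convergence in probability is therefore the same for both.

**Lemma 6.** *Under the weighted law, the SYK model satisfies (H1) and (H2).*

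*Proof.* Put $\omega(X)=\mathbb E'\operatorname{Tr}\rho X=\mathbb E\operatorname{Tr}(e^{-\beta H}X)/\mathbb EZ$. Let $U$ be a deterministic unitary. By Duhamel's formula and Hölder's inequality, every derivative of $\operatorname{Tr}Ue^{-\beta H}$ of order $u$ in the couplings is bounded by $\beta^uZ$. Gaussian integration by parts then gives
$$|\omega(J_{I_1}\cdots J_{I_m}U)|\le\sum_{\text{partial pairings}}\ \prod_{\{a,b\}\text{ paired}}\frac{\delta_{I_aI_b}}{N^3}\prod_{a\text{ unpaired}}\frac\beta{N^3}.\tag{3.14}$$

Let $Y_r$ be the $r$-fold commutator of $H$ with $\tau_1$. Each nonzero term in its expansion is $2^rJ_{I_1}\cdots J_{I_r}$ times a unitary. In such a term, every $I_a$ meets $\{1,2\}\cup I_1\cup\dots\cup I_{a-1}$. The concatenated sequences in $|Y_r|^4$, of length $m=4r$, have the same property.

Fix a partial pairing with $j$ pairs, and sum over the sets in order. The second member of a pair is determined. Every other set has at most $(m+1)N^3$ choices and carries weight at most $(1+\beta)N^{-3}$. There are at most $\binom m{2j}m^j$ such pairings. The sum of (3.14) is therefore at most $[2(1+\beta)(m+1)]^m$, and
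$$\omega(|Y_r|^4)^{1/4}\le(Cr)^r .\tag{3.15}$$
The case $r=1$ gives (H1).

A term contributes to $[Y_r,\tau_2]$ only if one of its sets meets $\{3,4\}$. The first set to do so cannot be the second member of a pair. It must also meet the preceding union, so it has only $C_rN^2$ choices. The same count now gives
$$\omega(|[Y_r,\tau_2]|^2)\le C_r/N .\tag{3.16}$$

Consider $F(t)=\rho^{1/4}[\tau_1(t),\tau_2]\rho^{1/4}$ in the norm $(\mathbb E'\|\cdot\|_2^2)^{1/2}$. We have $Y_r^*=\pm Y_r$ and $\|\rho^{1/4}Y_r\|_4^4\le\operatorname{Tr}\rho|Y_r|^4$. Hölder's inequality and (3.15) therefore bound $F^{(r)}(t)$ by $2(Cr)^r$ at every real $t$. The Taylor series of $F$ and its derivatives converge in a fixed radius about every real point, uniformly in $N$.

Every derivative of $F$ at zero tends to zero. This follows from (3.16) and
$$2\|\rho^{1/4}X\rho^{1/4}\|_2^2\le\operatorname{Tr}\rho\,(X^*X+XX^*).$$
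Finitely many Taylor steps carry this conclusion to any fixed $t$. By symmetry, it holds for all pairs $j\ne l$. The pairs $j=l$ contribute $O(1/n)$, so (H2) follows. ∎

*Proof of Theorem 1 for SYK.* Only (H3) remains. Work on the event where (3.11) and (3.13) hold. By (3.12), $\Pi_E\le\Pi_-$ outside a set of $\pi$-measure $o(1)$. By (3.11), at most $De^{-c_1N}$ labels have $\langle z|\Pi_-|z\rangle>e^{-c_1N}$. By (3.13) and Cauchy–Schwarz, they have total probability at most $(Ne^{-c_1N})^{1/2}$. This proves (H3), and Proposition 5 applies. ∎

**Lemma 7.** *In the canonical ensemble of the SYK model, $\Gamma\to0$ in probability.*

*Proof.* Work on the same event, and put
$$q_v(z,z')=v\,p(z)p(z')\,|\langle\psi_z|T_v|\psi_{z'}\rangle|^2 .$$
Both marginals of $q_v$ are bounded by $p$, since $vT_v\rho T_v\le1$. We must bound $\sum q_v(z,z')|\langle\psi_z|T_v|\psi_{z'}\rangle|^2$ uniformly in $v$.

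If $v\ge De^{-c_1N}$, the total mass of $q_v$ is at most
$$\operatorname{Tr}\rho T_v\le\operatorname{Tr}\rho(1-\Pi_-)+v^{-1}\operatorname{Tr}\Pi_-=o(1).$$

If $v<De^{-c_1N}$, apply Lemma 4 with $\xi=T_v\psi_z$. Choose $r$ so that each ball has at most $e^{c_1N/2}$ points. Overlaps at most $\epsilon$ contribute at most $\epsilon^2$. Labels $z'\notin\mathcal G$ contribute at most $p(\mathcal G^c)$. By (3.13), labels with $p(z')>N^2/D$ contribute at most $1/N$. The rest contribute at most
$$vMe^{c_1N/2}N^2/D=o(1).$$
The set $\mathcal G$ does not depend on $v$, so the bounds are uniform. ∎

By (2.3), we also obtain $\|\rho\|_2^2\le\|\rho\|\to0$ in probability.

### 3.6 The canonical ensemble

It remains to prove that $V\to0$. By (3.9), we need the integral of $\chi$ to accuracy $o(N^{-1/2})$. The next lemma shows that only angles near multiples of $\pi/4$ matter.

For $b\ge1$, let $U_b$ be the set of $\theta\in[0,\pi/2]$ at distance at least $b/\sqrt N$ from $\frac\pi4\mathbb Z$. Define the seminorm
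$$\|X\|_{(b)}=\Big(\sqrt N\int_{U_b}\chi_X\Big)^{1/2}.$$

**Lemma 8.** *On $\mathcal E$, let $\varrho$ be an even state supported on energies in $[E-\sqrt N,E]$, where $E\le-c_0N$. Then $\|\varrho\|_{(b)}^2\le Cb^{-1/2}$.*

*Proof.* Obtain $H_+$ from $H$ by replacing each $\gamma_j$ with $\gamma_j^L-i\gamma_j^R$. Each such factor raises $\Lambda$ by two, so $[\Lambda,H_+]=8H_+$. Put $\mathsf R=\varrho\otimes\varrho$ and $Y=H_+-2E$. We first show that $H_+$ is nearly a number:
$$\|Y\mathsf R^{1/2}\|_2^2+\|Y^*\mathsf R^{1/2}\|_2^2\le CN .\tag{3.17}$$

The unmixed part of $Y$ is $H\otimes1+1\otimes H-2E$. It has norm at most $2\sqrt N$ on the support of $\mathsf R$. Up to phases, the mixed parts are
$$X_{22}=\sum_{|A|=|A'|=2}\mathbf J_{AA'}\gamma_A^L\gamma_{A'}^R,\qquad X_{31}=\sum_lO_l^L\gamma_l^R,$$
and the mirror image of $X_{31}$, where $O_l=\sum_{i<j<k}J_{ijkl}\gamma_{\{i,j,k\}}$. Each is Hermitian or anti-Hermitian. By (3.8) and (3.11),
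$$\operatorname{Tr}\mathsf R|X_{22}|^2\le\|\mathbf J\|^2\|\mathsf C^{(2)}\|_2^2\le CN .$$
The matrix $\mathsf C^{(1)}$ and its transpose are positive and sum to $2$. Hence
$$\operatorname{Tr}\mathsf R|X_{31}|^2=\sum_{l,l'}\operatorname{Tr}(\varrho O_lO_{l'})\,\mathsf C^{(1)}_{ll'}\le2\sum_l\operatorname{Tr}\varrho O_l^2 .$$
Two distinct cubic monomials anticommute unless they share exactly one index. Therefore
$$\sum_lO_l^2=4\sum_IJ_I^2+2\sum_{A\cap A'=\emptyset}(\mathbf J^2)_{AA'}\gamma_A\gamma_{A'} .$$
Its expectation is at most $4\|\mathbf J\|_2^2+2\|\mathbf J^2\|_2\|\mathsf C^{(2)}\|_2\le CN$. This proves (3.17).

Let $\mathsf P_j$ project onto $\Lambda=j$, and put $a_j=(\operatorname{Tr}\mathsf R\mathsf P_j)^{1/2}$. The relation $\mathsf P_{j+8}H_+=H_+\mathsf P_j$ gives
$$2E\,(a_{j+8}^2-a_j^2)=\operatorname{Tr}\mathsf RY\mathsf P_j-\operatorname{Tr}\mathsf R\mathsf P_{j+8}Y .$$
By Cauchy–Schwarz,
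$$2|E|\,|a_{j+8}-a_j|\le\|\mathsf P_jY^*\mathsf R^{1/2}\|_2+\|\mathsf P_{j+8}Y\mathsf R^{1/2}\|_2 .$$
Squaring and summing gives $\sum_j(a_{j+8}-a_j)^2\le C/N$. For $\hat a(\theta)=\sum_ja_je^{ij\theta}$, it follows that
$$\int_0^{2\pi}|\hat a(\theta)|^2(1+N\sin^24\theta)\,d\theta\le C .$$
By Cauchy–Schwarz, $\int|\hat a|\le CN^{-1/4}$. The part of this integral at distance at least $b/(2\sqrt N)$ from $\frac\pi4\mathbb Z$ is at most $CN^{-1/4}b^{-1/2}$.

Finally, $\chi_\varrho=(2\pi)^{-1}\hat a*\hat a$. If two angles sum to a point of $U_b$, one of them lies in that part. Thus $\int_{U_b}\chi_\varrho\le CN^{-1/2}b^{-1/2}$. ∎

*Proof of Theorem 2.* Put $F_\mu=f_\mu(H)/Z$. Then $0\le F_\mu\le F_0=\rho$, and $\rho T_v=F_{v/Z}$. For deterministic $\mu$, let
$$X=\mathbf 1_{\mathcal E}\Big(F_\mu-\frac{\operatorname{Tr}F_\mu}D\Big),\qquad\|X\|_1\le2 .$$
We show that the right side of (3.9) tends to zero, uniformly in $\mu$.

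*Angles in $U_b$.* Cut $F_\mu\Pi_-$ into energy windows of length $\sqrt N$. Lemma 8 and the triangle inequality bound its seminorm by $Cb^{-1/4}$. By (3.12), $F_\mu(1-\Pi_-)$ has exponentially small seminorm. The multiple of the identity is controlled by $\chi_{1/D}=\cos^N\theta$. Therefore
$$\|X\|_{(b)}^2\le Cb^{-1/2}+o(1).$$

The remaining angles have total length at most $4b/\sqrt N$. It suffices to show that $\mathbb E\chi_X\to0$ uniformly on them, for fixed $b$.

*Angles near $0$ and $\pi/2$.* For $\theta\le b/\sqrt N$, apply (3.7) with $x=4b^2/N$. For any $m_0$,
$$\chi_X(\theta)\le\sum_{m\le m_0}w_m(X)\Big(\frac{b^2}N\Big)^m+4^{1-m_0}e^{2b^2}.$$
We have $w_0(X)=0$, while (3.10) and (3.11) give $\mathbb Ew_m(X)\le C_mN^{m-1}$. Let $N\to\infty$ and then $m_0\to\infty$. Near $\pi/2$, the same argument applies to $w_{n-m}$, including $m=0$.

*Angles near $\pi/4$.* Write $w(x)=\sum_mw_m(X)x^m$, so that $w(1)=D\|X\|_2^2$. Cauchy–Schwarz gives $w(x)^2\le w(1)w(x^2)$. With $x=\tan^2\theta$, (3.7) yields
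$$\chi_X(\theta)\le\|X\|_1\|X\|_2\,(1+\cos^22\theta)^{n/2}\le2e^{b^2}\|\rho\|_2 .$$
This tends to zero in mean, by the remark after Lemma 7.

Now let $b\to\infty$. By (3.9) and Cauchy–Schwarz, $\mathbb E\sum_z|\langle z|X|z\rangle|\to0$. Put $\bar F(\mu)=\mathbb E\operatorname{Tr}f_\mu(H)/\mathbb EZ$. Using (3.10) with $m=0$, and the fact that $\mathcal E$ has probability tending to one, we conclude that
$$\sup_\mu\ \mathbb E\sum_z\Big|\langle z|F_\mu|z\rangle-\frac{\bar F(\mu)}D\Big|\longrightarrow0 .\tag{3.18}$$

We still have to move the supremum inside. Both terms in (3.18) decrease with $\mu$, and $\bar F$ decreases continuously from one to zero. For an integer $l$, choose the deterministic values of $\mu\in[0,\infty]$ at which $\bar F$ is a multiple of $1/l$. By monotonicity, the sum in (3.18) at any $\mu$ is at most $1/l$ plus its values at the two neighboring grid points. Hence
$$\delta:=\sup_\mu\sum_z\Big|\langle z|F_\mu|z\rangle-\frac{\bar F(\mu)}D\Big|\longrightarrow0$$
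in probability. It follows that
$$V=\sup_\mu\sum_z\big|\langle z|F_\mu|z\rangle-p(z)\operatorname{Tr}F_\mu\big|\le3\delta\longrightarrow0 .$$
Lemma 7 and Proposition 3 complete the proof. ∎

### 3.7 Sanity checks

**The norms of KM states.** Setting $\mu=0$ in (3.18) gives $\sum_z|p(z)-1/D|\to0$. So $\langle z|e^{-\beta H}|z\rangle=(1+o(1))Z/D$ for all but a vanishing fraction of labels. This agrees with the large $N$ argument in [7, equation (3.7)].

**Classical microstates.** If $H$ is diagonal, then $\psi_{z,E}=|z\rangle$. For a flat bulk spectrum with $k=d\to\infty$, the eigenvalues of $k\tilde R$ follow the classical Poisson law of mean one. The entropy is $\log k-0.573\ldots+o(1)$, whereas (1.3) gives $\log k-\tfrac12$. Thus (1.1) cannot simply be dropped. The same calculation shows that Theorem 2 fails at $\beta=0$.

**Free spins.** Let $H$ be the sum of the single-qubit Pauli $X$ operators, and take $\Delta<2$. A nonempty window is then a Hamming sphere in the $X$ basis. The quantity $d\,\mathbb E|\langle\psi|\psi'\rangle|^4$ is the probability that the sum modulo two of three random points of the sphere lies on the sphere. At a fixed relative radius in $(0,1)$ other than $1/2$, this is exponentially small, as Theorem 1 would suggest.

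## 4 Takeaway: Freeness without Gaussian states

The planar wormhole sum describes typical brane states of the SYK model, although each state depends on only $n$ random bits. In typical microcanonical windows it also describes fixed local Hamiltonians, including integrable ones. There, the proof uses only (H1)–(H3). Agreement with the microcanonical wormhole spectrum is therefore not by itself evidence of chaos.

Several questions lie outside our results. We keep $\beta$ fixed, so we do not reach the regime $\beta\sim N$ of the quantum Schwarzian theory. We take the thermal spectrum as an input and do not compute it. The distance $W_1$ does not control Rényi entropies that are dominated by rare eigenvalues. Finally, our canonical theorem uses the structure of the SYK couplings, and we make no canonical claim for local spin models.
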